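# Balanced Tube Loss: Sharp Finite-Sample Coverage for Prediction Interval Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the coverage of Prediction Intervals (PIs) fitted with the Tube loss of Anand, Bandyopadhyay and Chandra. Their main result states that the empirical risk minimizer asymptotically covers a fraction $1-\alpha$ of the training sample, for every value of a shift parameter $r$. We show that this fails for every $r\neq1/2$ and find the exact worst case. For example, a nominal 90% interval with $r=0.9$ can have limiting coverage arbitrarily close to 50%. Reweighting the two halves of the loss removes the defect.

For the reweighted loss we bound the error in test coverage in finite samples, at every stationary point of the non-convex objective. For a model of pseudo-dimension $d$ the error is of order $\sqrt{\alpha d\log(e/\alpha)/n}$. For a kernel machine with penalty $\lambda$ and a bounded conditional density, it is of order $(\lambda n)^{-1/2}$ up to logarithms, for every bounded kernel in any dimension.

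We also prove that the global minimizer can under-cover on average by order $\sqrt{\alpha d/n}$. The dependence on $d$ and $n$ is therefore exact, and it differs from the $d/n$ of linear quantile regression.

## 1 Introduction

A regression model predicts a response $y$ from inputs $x$, but many decisions need a range of values. A grid operator who schedules reserve power from a 90% forecast band for wind output relies on that band to fail one time in ten. The promise concerns future days, which were not used to fit the band.

Let $(x_i,y_i)$, $i=1,\dots,n+1$, be i.i.d. from a distribution $P$, and let the first $n$ pairs form the training set. A PI is a pair of functions $\mu=(\mu_1,\mu_2)$. Its *test coverage* is
$$\operatorname{Cov}(\mu)=P\big(\mu_1(x_{n+1})\le y_{n+1}\le\mu_2(x_{n+1})\mid\text{training set}\big),$$
and the target is $1-\alpha$. The classical construction fits each bound separately with a pinball loss. We write the pinball loss of level $1-\alpha$ as
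$$\rho(s)=(1-\alpha)\max(s,0)+\alpha\max(-s,0).$$

Anand, Bandyopadhyay and Chandra (2026), henceforth ABC, fit both bounds with a single loss, the Tube loss. It has a parameter $r\in(0,1)$ that moves the interval up or down. Their Lemma 1 and Proposition 1 state that the fraction of *training* points covered by the global minimizer tends to $1-\alpha$.

This leaves three questions. Is the statement true for all $r$, although the loss is discontinuous when $r\ne1/2$? What is the test coverage for finite $n$? And since the loss is not convex, what happens at the stationary points that an optimizer may return?

We answer all three. Theorem 1 shows that the statement fails for $r\neq1/2$ and gives the sharp substitute. We then introduce the *balanced Tube loss*, which is proportional to the original at $r=1/2$ and has the intended coverage for every $r$. Theorem 2, our main result, bounds its test coverage error simultaneously over all stationary points. Theorem 3 gives a lower bound that matches up to logarithms.

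Section 2 reviews earlier work, Section 3 states the results, and Section 4 applies them to kernel machines and neural networks. Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Quantile Regression

Koenker and Bassett (1978) obtained the training coverage of quantile regression by perturbing the intercept, an idea we use as well. Takeuchi et al. (2006) extended it to kernel machines and bounded test coverage through ramp functions. With a bounded density and ridge penalty $\lambda$, optimizing the ramp width gives an error of order $(\lambda n)^{-1/4}$. For linear quantile regression, Duchi (2025) obtained sample-conditional errors of order $\sqrt{\alpha d\log n/n}$.

Averaged over training sets, the error is smaller. Bai et al. (2021) found a bias of order $d/n$ in a Gaussian linear model. The leave-one-out relation of Gibbs, Cherian and Candès (2025, Proposition 3.1) implies that an interval formed from two linear quantile regressions has miscoverage at most $\alpha+2d/(n+1)$ for continuous responses. That relation uses convexity.

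### 2.2 Relaxed Quantile Regression

Pouplin et al. (2024) apply $\rho$ to the product $(y-\mu_1)(y-\mu_2)$ and show that the population minimizer has coverage $1-\alpha$. De Leon, Prado and Sansó (2026) add a shift parameter and give a finite-sample bound in the case without covariates. They point out that fitted bounds need a separate empirical process argument.

### 2.3 Tube Loss

For $\mu_1\le\mu_2$, put $m=(1-r)\mu_1+r\mu_2$. The loss of ABC is
$$\mathcal L^r(y,\mu)=\begin{cases}\rho(y-\mu_2),&y\ge m,\\ \rho(\mu_1-y),&y<m.\end{cases}\tag{1}$$
Let $n_1,\dots,n_4$ count the training points in the regions
$$\{y>\mu_2\},\qquad\{m<y<\mu_2\},\qquad\{\mu_1<y<m\},\qquad\{y<\mu_1\}.$$
With $\omega=\alpha/(1-\alpha)$, ABC state that the empirical risk minimizer almost surely satisfies
$$\frac{n_1}{n_2}\to\omega,\qquad\frac{n_4}{n_3}\to\omega,\qquad\frac{n_1+n_4}{n_2+n_3}\to\omega.\tag{2}$$

### 2.4 Stationary Points of Non-Convex Risks

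Mei, Bai and Montanari (2018) and Foster, Sekhari and Sridharan (2018) control all stationary points through uniform convergence of gradients. We follow the same plan. Their general bounds assume smooth losses, whereas the gradient of the Tube loss is a combination of indicator functions.

## 3 Interval Estimation Using the Balanced Tube Loss

We first define the new loss and explain why it is needed. We then treat training coverage, test coverage, individual calibration and the role of $r$. Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and suprema are assumed measurable. The width penalty $\delta$ of ABC is zero, as in their theorem.

### 3.1 Balanced Tube Loss Function

Let $w=\mu_2-\mu_1$. At $y=m$ the two branches of (1) take the values $\alpha(1-r)w$ and $\alpha rw$. Multiplying the upper branch by $r$ and the lower branch by $1-r$ closes the gap and gives
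$$\mathcal B^r(y,\mu)=\rho(S),\qquad S=\max\{(1-r)(\mu_1-y),\ r(y-\mu_2)\}.\tag{3}$$
The second entry of the maximum minus the first equals $y-m$, so the branch still changes at $m$. The loss $\mathcal B^r$ is 1-Lipschitz in each of $y,\mu_1,\mu_2$, and $\mathcal B^{1/2}=\frac12\mathcal L^{1/2}$. The quantity $S$ is a weighted form of the conformity score of Romano et al. (2019).

Formula (3) also makes sense when the bounds cross. To allow this, put $l=\min(\mu_1,m)$ and $u=\max(\mu_2,m)$, and define the four regions with $l,u$ in place of $\mu_1,\mu_2$. Let $p_1,\dots,p_4$ be their probabilities for a test point. Let $n_0=n-\sum_{j=1}^4n_j$ be the number of training points on the three curves $l,m,u$.

### 3.2 Asymptotic Properties of the Original Loss

In this subsection, $\mathcal L^r$ takes the smaller of its two branch values at $y=m$. For $r>1/2$ this is exactly (1). For $r<1/2$ it avoids an unattained infimum. Parts (b) and (c) below hold under either convention.

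A sequence of *near-minimizers* consists of constant pairs $\mu_1\le\mu_2$ whose average loss is within $o(1)$ of the infimum.

**Theorem 1.** *Let $r\ne1/2$, $\kappa=\max(r,1-r)/\min(r,1-r)$ and $c_r=r^2+(1-r)^2$.*

*(a) Suppose that $\mu_1(x_i)<\mu_2(x_i)$ for all $i$, and that adding small constants to the bounds cannot decrease the empirical $\mathcal L^r$-risk. Then*
$$\alpha(n_2+n_3)-2n_0\le(1-\alpha)(n_1+n_4)\le\kappa\alpha(n_2+n_3)+(1+\kappa)n_0.$$
*Hence, if $n_0=o(n)$, all limit points of the third ratio in (2) lie in $[\omega,\kappa\omega]$.*

*(b) If $y$ is uniform on $[0,1]$, then almost surely the three ratios in (2) converge, for all near-minimizers, to*
$$\frac{c_r}{1-r}\,\omega,\qquad\frac{c_r}{r}\,\omega,\qquad\big(1+(2r-1)^2\big)\,\omega.$$
*None of these equals $\omega$.*

*(c) The factor $\kappa$ is sharp. For every $\pi<\kappa\omega/(1+\kappa\omega)$ there is a compactly supported density under which, almost surely, all near-minimizers have $\liminf(n_1+n_4)/n\ge\pi$.*

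The proof is in Appendix A. Table 1 evaluates the formulas.

| $r$ or $1-r$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| $\mathcal L^r$, uniform response | 0.900 | 0.896 | 0.886 | 0.869 | 0.846 |
| $\mathcal L^r$, worst case | 0.900 | 0.857 | 0.794 | 0.692 | 0.500 |
| $\mathcal B^r$, any continuous response | 0.900 | 0.900 | 0.900 | 0.900 | 0.900 |

*Table 1: Limiting coverage of the minimizer without covariates, for $1-\alpha=0.9$.*

The proof of (2) in ABC discards the contribution of points on the curve $m$ because there are few of them. However, each contributes a jump of constant size, while the perturbation in that proof is smaller than the spacing of the data. This contribution is not negligible.

### 3.3 Finite-Sample Properties of the Balanced Loss

Write $l_i,m_i,u_i$ for values at $x_i$. Call a pair $\mu$ *stationary* if
$$\begin{aligned}\#\{y_i>u_i\}&\le\alpha\,\#\{y_i\ge m_i\},&\#\{y_i\ge u_i\}&\ge\alpha\,\#\{y_i>m_i\},\\ \#\{y_i<l_i\}&\le\alpha\,\#\{y_i\le m_i\},&\#\{y_i\le l_i\}&\ge\alpha\,\#\{y_i<m_i\}.\end{aligned}\tag{4}$$

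To interpret this, note that off the three curves
$$\frac{\partial\mathcal L^r}{\partial\mu_2}=\alpha1\{y>m\}-1\{y>u\},\qquad\frac{\partial\mathcal L^r}{\partial\mu_1}=1\{y<l\}-\alpha1\{y<m\}.$$
For $\mathcal B^r$ these expressions are multiplied by $r$ and $1-r$. Allow each indicator any value in $[0,1]$ on its own curve. Then (4) says exactly that the gradient in the two intercepts can be taken to be zero.

In particular, (4) holds at the rest points of the gradient method of ABC, which never sees the jump. The results below apply to those points, so Theorem 1 does not contradict their experiments.

**Lemma 1.** *Fix any sample and any $r\in(0,1)$.*

*(a) If adding a small constant to either bound cannot decrease the empirical $\mathcal B^r$-risk, then $\mu$ is stationary.*

*(b) Every stationary pair satisfies*
$$|(1-\alpha)n_1-\alpha n_2|\le n_0,\qquad|(1-\alpha)n_4-\alpha n_3|\le n_0.$$

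*(c) Let the sample be i.i.d. with $y\mid x$ atomless. If both bounds lie in a fixed $d$-dimensional linear space, then $n_0\le3d$ almost surely. For a general class that is closed under adding constants to either bound, and on which the empirical $\mathcal B^r$-risk converges uniformly almost surely, non-crossing pairs as in (a) have $n_0/n\to0$ almost surely.*

The proof is in Appendix B. Thus, for the balanced loss, each ratio in (2) converges to $\omega$ whenever its denominator is large compared with $n_0$. For the third ratio this is automatic once $n_0=o(n)$.

We now turn to test points. The error in the test version of (2) is
$$\mathcal E(\mu)=\max\big\{|(1-\alpha)p_1-\alpha p_2|,\ |(1-\alpha)p_4-\alpha p_3|\big\}.$$
If $y\mid x$ is atomless, then $|\operatorname{Cov}(\mu)-(1-\alpha)|\le2\mathcal E(\mu)$.

For a positive semidefinite kernel $k$ with $k(x,x)\le1$, define
$$\mathcal K_B=\Big\{b+\sum_{i=1}^n\eta_ik(x_i,\cdot):\ b\in\mathbb R,\ n\|\eta\|_2^2\le B^2\Big\},\qquad\Gamma_n(t)=\sup\log\det(I+tK/n).$$
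The supremum is over Gram matrices $K$ of $2n$ points. This is a form of the information gain of Srinivas et al. (2010). It always satisfies $\Gamma_n(t)\le2t$, and $\Gamma_n(t)\le d\log(1+2t/d)$ if the kernel has rank $d$.

**Theorem 2.** *Let $y\mid x$ be atomless and $\zeta\in(0,1)$.*

*(a) Let $\mathcal F$ have pseudo-dimension at most $d$, where $d\ge1$. Put $D=d\log(e/\alpha)+\log(e/\zeta)$ and suppose $\alpha n\ge CD$. With probability at least $1-\zeta$, for all $r$ and all stationary pairs with $\mu_1,\mu_2,m\in\mathcal F$,*
$$\mathcal E(\mu)\le C\sqrt{\frac{\alpha D}{n}}.$$

*(b) Let $y\mid x$ have a density bounded by $M$, and let $n\ge3$. With probability at least $1-\zeta$, for all $r$ and all stationary pairs with $\mu_1,\mu_2\in\mathcal K_B$,*
$$\mathcal E(\mu)\le C(\log n)^{5/4}\sqrt{\frac{\Gamma_n(MB)}{n}}+C\sqrt{\frac{\log(e/\zeta)}{n}}.$$

The proof is in Appendix C. The model need not be correct, the stationary point need not be unique, and no moments of $y$ are required. Since the bounds are simultaneous in $r$, this parameter may be tuned on the training data.

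### 3.4 Sharpness of the Rate

One might expect the errors in Theorem 2 to cancel on average, leaving a bias of order $d/n$ as in quantile regression. They need not cancel, even for the original loss with $r=1/2$.

**Theorem 3.** *Let $r\in(0,1)$, $\alpha\le1/2$, $d\ge1$ and $n\ge Cd/\alpha$. Let $x$ be uniform on $\{1,\dots,d\}$. There is a density for $y$, independent of $x$, such that every global minimizer $\hat\mu$ of the empirical $\mathcal B^r$-risk over all pairs of functions of $x$ satisfies*
$$\mathbb E\operatorname{Cov}(\hat\mu)\le1-\alpha-c\sqrt{\frac{\alpha d}{n}}.$$

The proof is in Appendix D. In each cell the minimizer must give up one of two rare clusters, and it gives up the one that happens to be under-represented in the sample.

This model is linear of dimension $d$, so Theorem 2(a) is sharp up to the factor $\sqrt{\log(e/\alpha)}$. It is also a kernel model with $\Gamma_n(MB)=O(d\log n)$ for fixed $r$. Hence, for fixed $\alpha$ and $r$, Theorem 2(b) is sharp up to logarithms.

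### 3.5 Individual Calibration

ABC remark that their result does not give coverage conditional on $x$. For the balanced loss this follows from small excess risk. Let $R(\mu)=\mathbb E\mathcal B^r(y,\mu(x))$, let $R^*$ be its infimum over all measurable pairs, and let $C_\mu(x)=P(\mu_1(x)\le y\le\mu_2(x)\mid x)$.

**Proposition 1.** *If $\mathbb E|y|<\infty$ and $y\mid x$ has a density bounded by $M$, then every pair satisfies*
$$\mathbb E\big(C_\mu(x)-(1-\alpha)\big)^2\le\frac{2M}{r(1-r)}\big(R(\mu)-R^*\big).$$

*Proof.* The pair $(\mu_1-t/(1-r),\ \mu_2+t/r)$ has score $S-t$. Fix $x$ and put $\varphi(t)=\mathbb E[\rho(S-t)\mid x]$. Its derivative $P(S\le t\mid x)-(1-\alpha)$ is Lipschitz with constant $M'=M/(r(1-r))$, and $\varphi'(0)=C_\mu(x)-(1-\alpha)$. The step $t=-\varphi'(0)/M'$ therefore lowers $\varphi$ by at least $\varphi'(0)^2/(2M')$. Integrate over $x$. ∎

So every risk-consistent fit is asymptotically calibrated conditionally on $x$, in mean square. The argument is the standard descent inequality. Steinwart and Christmann (2011) give related inequalities for the pinball loss.

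### 3.6 Effect of the Parameter $r$

Balancing preserves the ability to move the interval.

**Proposition 2.** *Let $y$ be atomless with finite mean, with no covariates. For a minimizer of $\mathbb E\mathcal B^r$, put $t_r=P(y<m)$. Then $p_4=\alpha t_r$ and $p_1=\alpha(1-t_r)$. Moreover, $r<r'$ implies $t_r\le t_{r'}$.*

*Proof.* Let $Q$ be the quantile function, and set
$$A_1(t)=\inf_a\int_0^t\rho(a-Q),\qquad A_2(t)=\inf_b\int_t^1\rho(Q-b).$$
Every pair has risk at least $(1-r)A_1(t)+rA_2(t)$, where $t=P(y<m)$.

Conversely, for $0<t<1$ the infima are attained at $a=Q(\alpha t)$ and $b=Q(1-\alpha+\alpha t)$, and $a\le Q(t)\le b$. The loss of $(a,b)$ is at most $(1-r)\rho(a-y)$ for $y\le b$, and at most $r\rho(y-b)$ for $y\ge a$. Its risk is therefore at most $(1-r)A_1(t)+rA_2(t)$. The values $t=0,1$ follow by taking limits.

Hence $t_r$ minimizes $A_1+\frac r{1-r}A_2$, and the minimizing bounds attain the two infima. This gives $p_4$ and $p_1$. Adding the optimality inequalities for $r$ and $r'$ gives $A_2(t_{r'})\le A_2(t_r)$, and $A_2$ is strictly decreasing. ∎

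## 4 Applications

### 4.1 Kernel Machines

Let $\mu_j=b_j+f_j$, with $f_j$ in the reproducing kernel Hilbert space of $k$, and consider
$$\frac1n\sum_{i=1}^n\mathcal B^r(y_i,\mu(x_i))+\frac\lambda2\big(\|f_1\|^2+\|f_2\|^2\big).\tag{5}$$

**Corollary 1.** *Under the conditions of Theorem 2(b), with probability at least $1-\zeta$, every local minimizer of (5) satisfies*
$$|\operatorname{Cov}(\mu)-(1-\alpha)|\le C(\log n)^{5/4}\sqrt{\frac{M}{\lambda n}}+C\sqrt{\frac{\log(e/\zeta)}n}.$$

*Proof.* A local minimizer is stationary by Lemma 1(a). Since the loss is 1-Lipschitz, local optimality gives $\langle\lambda f_j,h\rangle\le\frac1n\sum_i|h(x_i)|$ for every direction $h$. The right side is the support function of the compact convex set $\{\frac1n\sum_ig_ik(x_i,\cdot):|g_i|\le1\}$, so $\lambda f_j$ lies in that set. Thus $\mu_j\in\mathcal K_{1/\lambda}$. Apply Theorem 2(b) with $\Gamma_n(t)\le2t$. ∎

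Up to logarithms, this is the square of the rate $(\lambda n)^{-1/4}$ in Section 2.1, and it needs neither convexity nor global optimality.

ABC instead add $\frac\lambda2\|\eta\|^2$, for each coefficient vector $\eta$, to the summed loss. A rest point of their gradient method has $\lambda\eta=Kg$ with $|g_i|\le1$, so Theorem 2(b) applies with $B=n^2/\lambda$.

For the Gaussian kernel on a bounded subset of $\mathbb R^p$, truncating the exponential series at degree $J$ leaves a kernel of rank at most $(J+1)^p$ and a positive semidefinite remainder with diagonal $O(e^{-J})$. Hence $\Gamma_n(t)=O(\log^{p+1}(e+t))$. Their Gaussian kernel machine therefore has coverage error $n^{-1/2}\operatorname{polylog}(n)$ at every rest point, provided $1/\lambda$ grows at most polynomially.

### 4.2 Neural Networks

Consider a ReLU network with $W$ weights, depth $L$, and two linear outputs with unpenalized biases. The functions $\mu_1,\mu_2,m$ all belong to the corresponding one-output class, whose pseudo-dimension is $O(WL\log W)$ (Bartlett et al., 2019). Theorem 2(a) thus applies to every local minimizer of the balanced loss, whatever penalty is placed on the other weights.

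## 5 Future Works

The upper and lower bounds still differ by $\sqrt{\log(e/\alpha)}$ in Theorem 2(a) and by powers of $\log n$ in Theorem 2(b). The density in Theorem 3 depends on $n$, and it would be useful to identify distributions for which the bias falls to order $d/n$. We have not studied how quickly gradient methods reach a stationary point, or test coverage for dependent data.

## Appendix A: Proof of Theorem 1

By reflecting $y$, assume $r>1/2$.

**Part (a).** Put $e_1=(1-\alpha)n_4-\alpha n_3$ and $e_2=(1-\alpha)n_1-\alpha n_2$. Points off the three curves contribute $e_1$ to the derivative of the summed loss in $\mu_1$, and $-e_2$ to its derivative in $\mu_2$.

The moves $\mu\pm t(-r,1-r)$ leave $m$ fixed. Lowering $\mu_2$ slightly also leaves every point on its branch, because ties with $m$ belong to the upper branch. Along these moves, each boundary point contributes at most 1 in absolute value to the one-sided derivative. Optimality gives
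$$|re_1+(1-r)e_2|\le n_0,\qquad e_2\ge-n_0.$$
Therefore $r(e_1+e_2)=re_1+(1-r)e_2+(2r-1)e_2\ge-2rn_0$, which is the lower bound. The inequality $re_1+(1-r)e_2\le n_0$ gives
$$(1-\alpha)(1-r)(n_1+n_4)\le\alpha r(n_2+n_3)+n_0,$$
which is the upper bound.

**Reduction to the population.** Let $y$ have a density supported in $[0,2]$. In this appendix, $R$ and $R_n$ denote the population and empirical $\mathcal L^r$-risks. Let $R_1$ be the smaller of $\min_b\mathbb E\rho(y-b)$ and $\min_a\mathbb E\rho(a-y)$, and suppose $\inf R<R_1$. We use
$$\mathcal L^r(y,\mu)\ge\min(\alpha,1-\alpha)\operatorname{dist}(y,\{\mu_1,\mu_2\}).\tag{6}$$

If $m\notin[0,2]$, the loss is a single pinball loss on the support. Then $R\ge R_1$, and $R_n-R\to0$ uniformly over such pairs by the Glivenko–Cantelli theorem. If $m\in[0,2]$, then (6) shows that $R_n$ and $R$ tend uniformly to infinity with $w$. So near-minimizers eventually stay in a compact set.

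On that set $R$ is continuous and the losses have uniformly bounded variation in $y$, so $R_n\to R$ uniformly. Almost surely, every limit point of near-minimizers therefore minimizes $R$, and along the corresponding subsequence $n_j/n$ converges to its $p_j$. For $r>1/2$ the loss is lower semicontinuous, so exact empirical minimizers exist for large $n$.

**Part (b).** If $m\notin(0,1)$, then $2R\ge2R_1=\alpha(1-\alpha)$. If $m\in[0,1]$, integration gives
$$2R=\alpha c_rw^2+\psi(\mu_1)+\psi(1-\mu_2),$$
where $\psi(t)=(1-\alpha)t^2$ for $t\ge0$ and $\psi(t)=-\alpha t^2$ for $t<0$.

On $0\le\mu_1\le\mu_2\le1$ this is a strictly convex quadratic. It is minimized when
$$(1-\alpha)\mu_1=(1-\alpha)(1-\mu_2)=\alpha c_rw,$$
with value $(2/(1-\alpha)+1/(\alpha c_r))^{-1}<\alpha(1-\alpha)$. So the reduction applies, and every minimizer has $0<m<1$.

If $\mu_1<0$, the second derivative of $R$ in $\mu_1$ is $\alpha(c_r-1)<0$, which is impossible at a minimum. The same argument excludes $\mu_2>1$. The displayed point is thus the unique minimizer. It has $p_1=p_4=\omega c_rw$, $p_2=(1-r)w$ and $p_3=rw$, which gives the three limits.

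**Part (c).** Assume $\pi>0$ and put $a=(1-\alpha)\pi/r$. The condition on $\pi$ is equivalent to $a<\alpha(1-\pi)/(1-r)$. Choose $G$ with $G\alpha(2r-1)>a$.

For small $h$, let $y$ be a mixture of uniform laws on three intervals of length $h^2$. Their left endpoints are $0$, $r-h$ and $1$, and their weights are $1-\pi-Gh$, $Gh$ and $\pi$. The pair $(0,1-h/r)$ has $m=r-h$ and risk
$$\big(a+G\alpha(1-r)\big)h+O(h^2).\tag{7}$$
Since $R_1$ stays bounded away from zero, the reduction applies. By (6), every minimizer has $\mu_1=O(h)$ and $\mu_2=1+O(h)$. A point of the middle cluster then costs $\alpha(1-r)+O(h)$ on the upper branch and $\alpha r+O(h)$ on the lower branch.

Suppose a minimizer has $\mu_2\ge1$. There are two cases.

- If $m\ge r-h+h^2$, the middle cluster is on the lower branch, and $R\ge G\alpha rh-O(h^2)$.
- Otherwise $(1-r)\mu_1<-h+h^2$, and the first two clusters give
$$R\ge\Big(\frac{\alpha(1-\pi)}{1-r}+G\alpha(1-r)\Big)h-O(h^2).$$

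Both values exceed (7) for small $h$. So every minimizer has $\mu_2<1$, and hence $p_1\ge\pi$. ∎

## Appendix B: Proof of Lemma 1

**Part (a).** Raising $\mu_2$ slightly changes $S$ only at points with $y>m$. The one-sided derivative of the summed loss is $r(\alpha\#\{y_i>m_i\}-\#\{y_i>u_i\})$. Lowering $\mu_2$ changes $S$ at points with $y\ge m$, and the derivative is $r(\#\{y_i\ge u_i\}-\alpha\#\{y_i\ge m_i\})$. Both are nonnegative, so
$$\#\{y_i>u_i\}\le\alpha\#\{y_i>m_i\},\qquad\#\{y_i\ge u_i\}\ge\alpha\#\{y_i\ge m_i\}.\tag{8}$$
This implies the first line of (4). Varying $\mu_1$ gives the second.

**Part (b).** The first line of (4) gives $n_1\le\alpha(n_1+n_2+n_0)$ and $n_1+n_0\ge\alpha(n_1+n_2)$. The second line is symmetric.

**Part (c).** Given the inputs, any $d+1$ responses almost surely avoid the proper subspace of values attainable by a $d$-dimensional model. So each of $\mu_1,m,\mu_2$ passes through at most $d$ points.

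For a general class, let $s_0=\#\{i:S_i=0\}$. Without crossing, this counts the points on $l$ or $u$. By (8), $\alpha\#\{y_i=m_i\}\le s_0$, so $n_0\le(1+1/\alpha)s_0$.

Let $\Delta_n$ be the uniform deviation of the risk. The scores $S\pm t$ belong to pairs in the class, and
$$\rho(S+t)+\rho(S-t)-2\rho(S)=\max(t-|S|,0).$$
Hence $s_0/n\le P(|S|<t)+4\Delta_n/t$. Uniformly in $\mu$,
$$P(|S|<t)\le2\,\mathbb E\sup_aP\Big(|y-a|\le\frac t{r(1-r)}\ \Big|\ x\Big).$$
This tends to zero with $t$, by atomlessness and dominated convergence. Let $n\to\infty$ and then $t\to0$. ∎

## Appendix C: Proof of Theorem 2

Let $P_n$ be the empirical measure and put $t=P(y>m)=p_1+p_2$. Then $(1-\alpha)p_1-\alpha p_2=p_1-\alpha t$. We bound this quantity. The other half of $\mathcal E$ is symmetric. Strict and weak inequalities in (4) define sets of equal $P$-probability.

### C.1 Finite Pseudo-Dimension

We use the following result of Li, Long and Srinivasan (2001). Let a class of sets have VC dimension at most $v$, and let $\varepsilon,\nu,\zeta\in(0,1)$. If
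$$n\ge C\,\frac{v\log(e/\nu)+\log(e/\zeta)}{\varepsilon^2\nu},$$
then with probability at least $1-\zeta$ every set $A$ in the class satisfies $|P_nA-PA|\le\varepsilon(P_nA+PA+\nu)$.

Each set in (4) is an intersection of at most two strict or weak subgraphs or epigraphs of members of $\mathcal F$. By Sauer's lemma these sets form a class of VC dimension $O(d)$. Take $\nu=\alpha$ and $\varepsilon=C\sqrt{D/(\alpha n)}$, which is at most $1/4$ by the hypothesis on $n$. Rearranging gives $|P_nA-PA|\le3\varepsilon(PA+\alpha)$.

The first line of (4) now yields
$$|p_1-\alpha t|\le3\varepsilon(p_1+\alpha)+6\alpha\varepsilon\le3\varepsilon|p_1-\alpha t|+12\alpha\varepsilon.$$
So $|p_1-\alpha t|\le48\alpha\varepsilon$, which proves (a).

### C.2 Covering an Ellipsoid by Boxes

The next lemma uses the classical device of counting disjoint sets with a Gaussian measure (compare Pajor and Tomczak-Jaegermann, 1986, and Kuelbs and Li, 1993).

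**Lemma 2.** *Let $A$ be a positive semidefinite $N\times N$ matrix and $\tau>0$. Put $\gamma=\log\det(I+A/\tau)$ and $E=\{Ag:\|g\|_2^2\le N\}$. There exist $h\in[0,\infty)^N$ with*
$$\frac1N\sum_ih_i\le2\tau\sqrt{2\log(4N)}$$
*and a set $V\subset E$ with $|V|\le4e^{3\gamma}$ such that, for every $v\in E$, some $v'\in V$ satisfies $|v_i-v_i'|\le h_i$ for all $i$.*

*Proof.* Assume $A\ne0$. Inverses and determinants below are taken on the range of $A$. Put
$$s^2=\frac{N\tau^2}\gamma,\qquad\Sigma_0=s^2A(A+\tau I)^{-1},\qquad\Sigma_1=\Sigma_0(I+A/\tau)^2.$$
Since $z/(1+z)\le\log(1+z)$, we have $\operatorname{tr}\Sigma_0\le s^2\gamma=N\tau^2$. Also $\Sigma_1\succeq\Sigma_0$ and $\Sigma_1\succeq s^2A^2/\tau^2$.

For $v=Ag\in E$, the Gaussian laws $Q_v=\mathcal N(v,\Sigma_0)$ and $\Pi=\mathcal N(0,\Sigma_1)$ therefore satisfy
$$\mathrm{KL}(Q_v\|\Pi)\le\tfrac12\log\det(\Sigma_1\Sigma_0^{-1})+\tfrac12v^\top\Sigma_1^{-1}v\le\gamma+\frac{\tau^2N}{2s^2}=\frac{3\gamma}2.$$

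Set $h_i=2\sqrt{2(\Sigma_0)_{ii}\log(4N)}$. The bound on the mean of $h$ follows from Cauchy–Schwarz. By a union bound, the box $T_v=\prod_i[v_i-h_i/2,\ v_i+h_i/2]$ has $Q_v(T_v)\ge1/2$. Data processing gives
$$\mathrm{KL}(Q_v\|\Pi)\ge\tfrac12\log\big(1/\Pi(T_v)\big)-\log2,$$
so $\Pi(T_v)\ge e^{-3\gamma}/4$.

Let $V$ index a maximal family of pairwise disjoint boxes. It has at most $4e^{3\gamma}$ members, and every box $T_v$ meets one of them. ∎

### C.3 Kernel Machines

Let $\Delta$ be the supremum of $|P_n\chi-P\chi|$ over the indicators $\chi=1\{y\le f(x)\}$ and $\chi=1\{y<f(x)\}$, where $f$ is a maximum or minimum of two members of $\mathcal K_B$. Since $\mathcal K_B$ is convex, the functions $l,m,u$ all have this form, and (4) gives $\mathcal E\le2\Delta$.

We bound $\Delta$ by chaining with brackets, a standard method for residual distributions (Akritas and Van Keilegom, 2001). Write $\Gamma=\Gamma_n(MB)$, $z=\log(e/\zeta)$ and $\ell_n=4\sqrt{2\log(8n)}$.

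**Step 1: symmetrization.** The class depends on the sample, so we give the argument. Draw an independent sample $Z_{n+1},\dots,Z_{2n}$, where $Z_i=(x_i,y_i)$. For any $\chi$ chosen from the first sample, its average on the second is within $n^{-1/2}$ of $P\chi$ with conditional probability at least $3/4$, by Chebyshev's inequality.

Enlarge $\mathcal K_B$ by allowing all $2n$ centres, keeping the constraint $n\|\eta\|^2\le B^2$. The enlarged class is unchanged when $Z_i$ and $Z_{n+i}$ are swapped. With independent random signs $\sigma_i$, it follows that
$$\Pr(\Delta>s+n^{-1/2})\le\tfrac43\Pr\Big(\sup_\chi|W(\chi)|>s\Big),\qquad W(\chi)=\frac1n\sum_{i=1}^n\sigma_i\big(\chi(Z_i)-\chi(Z_{n+i})\big).$$
From now on we condition on $x_1,\dots,x_{2n}$. The triples $(\sigma_i,y_i,y_{n+i})$ remain independent.

**Step 2: brackets.** A *bracket* is a product of closed intervals $\prod_{i\le2n}[a_i,b_i]$, with infinite endpoints allowed. Its *mass* is $\frac1{2n}\sum_iP(a_i\le y_i\le b_i\mid x_i)$.

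Fix $\epsilon\in(0,1]$. Apply Lemma 2 with $N=2n$, $A=BK/n$ and $\tau=\epsilon/(M\ell_n)$. The ellipsoid $E$ contains every vector $K\eta$ with $n\|\eta\|^2\le B^2$, and $2M\cdot\frac1N\sum_ih_i\le\epsilon$. Since $\log(1+ab)\le a\log(1+b)$ for $a\ge1$ and $b\ge0$, we have $\gamma\le\ell_n\Gamma/\epsilon$.

To handle the intercept, fix $v'\in V$. The function $b\mapsto\frac1N\sum_iP(y_i\le b+v_i'\mid x_i)$ is a continuous distribution function. Cut the line into $\lceil1/\epsilon\rceil$ intervals $[b',b'']$, on each of which it rises by at most $\epsilon$. The brackets
$$\prod_i\,[\,b'+v_i'-h_i,\ b''+v_i'+h_i\,]$$
have mass at most $2\epsilon$ and cover the value vectors of the enlarged class.

Taking maxima or minima of the endpoints of two brackets at most doubles this bound on the mass. All relevant $f$ are therefore covered by brackets of mass at most $4\epsilon$, whose number has logarithm at most
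$$H(\epsilon)=6\ell_n\Gamma/\epsilon+2\log(1/\epsilon)+\log128.$$

**Step 3: chaining.** Put $\theta=\sqrt{(\ell_n\Gamma+z)/n}$. We may assume $\theta<1$, since otherwise the theorem is trivial. Let $J$ be the least positive integer with $2^{-J}\le\theta$.

For each $f$ and $1\le j\le J$, choose a bracket at level $\epsilon=2^{-j}$ that contains its value vector. Let $\chi_j$ indicate that the response is at most the upper end of this bracket. At level 0 use the whole space, so that $W(\chi_0)=0$.

Consecutive brackets intersect. Hence $\chi_j(Z_i)\ne\chi_{j-1}(Z_i)$ only if $y_i$ lies in the $i$th interval of one of them. So $nW(\chi_j-\chi_{j-1})$ is a sum of independent centred terms, each bounded by 2, with total variance at most $48n2^{-j}$. There are at most $\exp(2H(2^{-j}))$ such differences.

Finally, $n|W(\chi-\chi_J)|$ is at most the number of responses lying in the intervals of the level-$J$ bracket. For each such bracket, this count has mean at most $8n2^{-J}$.

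Put $z_j=C(\ell_n\Gamma2^j+j+z)$. By Bernstein's inequality and a union bound, with probability at least $1-\zeta/2$,
$$\sup_\chi|W(\chi)|\le C\sum_{j=1}^J\Big(\sqrt{\frac{2^{-j}z_j}n}+\frac{z_j}n\Big)+C2^{-J}.$$
The square-root terms sum to at most $C(J\sqrt{\ell_n\Gamma/n}+\sqrt{z/n})$. The remaining terms total at most $C\theta$, because $2^J\le2/\theta$ and $J\le1+\log_2\sqrt{n/z}$. Since $J\sqrt{\ell_n}\le C(\log n)^{5/4}$, Step 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

Put $q=\alpha/8$, $\xi=r(1-r)$ and $\epsilon=\alpha^2\xi/(100n)$. Let $y$ be a mixture of uniform laws on three intervals of length $\epsilon$, with left endpoints and weights
$$-\frac1{1-r},\quad0,\quad\frac1r\qquad\text{and}\qquad q,\quad1-2q,\quad q.$$
Clipping either bound to the range of the data never increases (3), so minimizers exist.

The problem separates over the $d$ cells. Fix a cell with $N\ge1/q$ observations, of which $N_-,N_0,N_+$ lie in the three clusters. Call the counts *good* if both $N_-$ and $N_+$ lie in $[qN/2,2qN]$. By Chebyshev's inequality this fails with probability at most $8/(qN)$. Good counts satisfy
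$$N_0\ge3N/4,\qquad\alpha N_0-(1-\alpha)N_\pm\ge\alpha N/2.$$

**Step 1: the minimizer gives up the smaller outer cluster.** Assume good counts. Write $a=-(1-r)\mu_1$ and $b=r\mu_2$, so that $m=b-a$. Let $G$ be the summed loss after each observation is moved to the left endpoint of its cluster. This changes the summed loss by at most $N\epsilon$.

At $(a,b)=(1,0)$ and $(0,1)$, the function $G$ equals $(1-\alpha)N_+$ and $(1-\alpha)N_-$ respectively. So every minimizer of the true summed loss has
$$G\le(1-\alpha)\min(N_+,N_-)+2N\epsilon.\tag{9}$$

Suppose $b\le a$. The other case is the mirror image. Then
$$G=N_0\rho(-b)+N_+\rho(1-b)+N_-\rho(s),\qquad s=\max\Big\{1-a,\ -b-\frac r{1-r}\Big\}.$$
The first two terms form a convex function of $b$. Its value at 0 is $(1-\alpha)N_+$, its right slope there is at least $\alpha N/2$, and its left slope is at most $-\alpha N/2$. Hence
$$G\ge(1-\alpha)N_++\tfrac12\alpha N|b|+\alpha N_-|s|.$$

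Compare this with (9). The counts are integers and $2N\epsilon<1-\alpha$, so $N_+\le N_-$. Moreover,
$$|b|\le4\epsilon/\alpha\le\xi/50,\qquad|s|\le32\epsilon/\alpha^2\le\xi/3.$$
Since $r/(1-r)\ge\xi$, this forces $s=1-a$. Thus $|m+1|<\xi/2$ and $\mu_1<\mu_2$. In particular, $m$ lies strictly between the left and middle clusters.

**Step 2: miscoverage given the counts.** Apply Lemma 1(a) within the cell. By (4), $\mu_1$ is at least the $i$th smallest point of the left cluster, and $\mu_2$ is at most the $j$th largest point of the middle cluster, where
$$i=\lceil\alpha N_-\rceil,\qquad j=\lceil\alpha N_0-(1-\alpha)N_+\rceil\in[1,N_0].$$
The test miscoverage in the cell is therefore at least
$$\Xi=q+qU+(1-2q)V.$$
Given the counts, $U\sim\mathrm{Beta}(i,N_-+1-i)$ and $V\sim\mathrm{Beta}(j,N_0+1-j)$ are independent. Define
$$T=q-(1-2q)\frac{\min(N_+,N_-)}{N_0+1}.$$
When $N_+\le N_-$, the formulas for Beta moments give
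$$\mathbb E[\Xi\mid\text{counts}]\ge\alpha+(1-\alpha)T-\frac2N,\qquad\operatorname{Var}(\Xi\mid\text{counts})\le\frac{C\alpha}N.$$
When $N_-\le N_+$, the mirror variable $\Xi'$ satisfies the same bounds.

If $N_+\ne N_-$, Step 1 determines which of the two variables applies. If $N_+=N_-$, the miscoverage is at least $\min(\Xi,\Xi')$. The two variables then have the same conditional law, so taking the minimum lowers the mean by at most $C\sqrt{\alpha/N}$. Good tied counts have probability at most $(qN)^{-1/2}$, as is seen by conditioning on $N_++N_-$. Ties thus cost at most $C/N$.

For bad counts we bound the miscoverage below by zero. Since $\alpha+(1-\alpha)T\le2\alpha$, this costs at most $2\alpha\cdot8/(qN)=128/N$. Altogether,
$$\mathbb E[\text{miscoverage}\mid N]\ge\alpha+(1-\alpha)\mathbb E[T\mid N]-C/N.$$

**Step 3: averaging.** Condition on $N$ and put $Z=N_+-N_-$. We have $2\min(N_+,N_-)=N-N_0-|Z|$, and the binomial law gives
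$$\mathbb E\,\frac{N-N_0}{N_0+1}\le\frac{2q}{1-2q}.$$
Therefore $\mathbb ET\ge(1-2q)\,\mathbb E|Z|/(2(N+1))$. Since $\mathbb EZ^2=2qN$ and $\mathbb EZ^4\le4(2qN)^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{2qN}/2$. Hence
$$\mathbb E[\text{miscoverage}\mid N]\ge\alpha+c\sqrt{\frac\alpha{N+1}}-\frac C{N+1}.$$
After enlarging $C$, this also holds for $N<1/q$, where the right side is then negative.

Now $N\sim\mathrm{Bin}(n,1/d)$. Jensen's inequality gives $\mathbb E(N+1)^{-1/2}\ge(1+n/d)^{-1/2}$, and $\mathbb E(N+1)^{-1}\le d/n$. The expected miscoverage is thus at least
$$\alpha+c\sqrt{\alpha d/n}-Cd/n.$$
The last term is absorbed when $\alpha n/d$ exceeds a sufficiently large constant. This proves Theorem 3. ∎

**The kernel interpretation.** Take $k(x,x')=1\{x=x'\}$, which has rank $d$. A clipped minimizer, set to zero in empty cells, has values bounded by $2/\xi$. Its bounds therefore lie in $\mathcal K_B$ with $B=2\sqrt{nd}/\xi$. The density is bounded by $M=1/\epsilon\le100n^3/\xi$. For fixed $r$ this gives $\Gamma_n(MB)=O(d\log n)$, as used in Section 3.4.
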